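# Choice of pairs and threshold in likelihood inference for space-time extremes

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider a stationary max-stable process with known margins, observed at finitely many stations at $T$ times. Huser and Davison showed that the censored pairwise likelihood estimator is asymptotically normal for a fixed threshold and a fixed finite set of time lags. This paper removes both restrictions. Under smoothness, identifiability and summability conditions, normality holds at rate $(T/u)^{1/2}$ for thresholds $u=o(T)$ and arbitrarily varying lag sets, which may include all pairs. For smooth Schlather models with random sets of summable overlap, we obtain a necessary and sufficient condition: the weighted number of likelihood pairs inside one storm must have a finite second moment. For a single station and Pareto storm durations of finite variance, geometric and Fibonacci lags always meet this condition. In that model, using all pairs can instead give a Gaussian limit at a slower rate, or one of two non-Gaussian stable limits.

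**Keywords:** Composite likelihood; Max-stable process; Poincaré inequality; Random set; Stable limit; Threshold-based inference.

## 1 Introduction

Max-stable processes are usually fitted through their bivariate distributions (Padoan *et al.*, 2010). Huser and Davison (2012) adapted this method to threshold exceedances in space and time, and their Theorem 1 gives asymptotic normality under a strong mixing rate. The user must choose a threshold and a set of time lags. The theorem keeps both fixed, so it covers neither rising thresholds nor the full pairwise likelihood. Its authors compared lag sets by simulation and by analogy with Gaussian series, and found geometric and Fibonacci lags preferable to equally many consecutive ones.

Davis *et al.* (2013) and Buhl and Klüppelberg (2016) treat uncensored pairwise likelihood for Brown–Resnick processes on growing domains, with bounded lags. Dombry and Eyi-Minko (2012) and Koch *et al.* (2019) derive central limit theorems for fixed functions of max-stable fields from the decay of extremal coefficients. Rising thresholds are allowed by Buhl and Klüppelberg (2019), who fit the extremogram at finitely many lags, and by Oesting and Rapp (2023), who estimate a tail dependence coefficient assuming only that extremal correlations are summable. Davis and Yau (2011) compare consecutive pairs with all pairs for linear time series. We know of no corresponding theory for censored max-stable likelihoods with unbounded lags and thresholds.

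This article provides such a theory, for known margins and a fixed set of stations. The two choices turn out to interact. When both members of a distant pair exceed a high threshold, the likelihood attributes them to the same storm, and their score need not be small. A storm of duration $D$ can then contribute of order $D^2$ to the full pairwise score, against $D\log D$ for geometric lags. This produces a transition between Gaussian and stable limits, similar in spirit to that found by Mikosch *et al.* (2002) for traffic models with heavy-tailed durations.

Section 2 sets out the models, and Section 3 gives the general limit theorem. Section 4 gives the exact condition for the random set model and shows, in an example, what happens when it fails. Section 5 applies the results to the rainfall model of Huser and Davison, and Section 6 discusses their limitations. Proofs are in the Appendix.

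## 2 Models for threshold exceedances

### 2.1 Max-stable processes

Let $I=\{1,\ldots,S\}\times\mathbb Z$ index stations and times. Let $Z=(Z_i)_{i\in I}$ be max-stable and stationary in time, with unit Fréchet margins. By de Haan (1984), we may write $Z_i=\sup_{z\in\Pi}z_i$, where $\Pi$ is a Poisson process on $[0,\infty)^I\setminus\{0\}$, whose points we call storms. Its intensity $\mu$ is invariant under time shifts and satisfies $\mu(cE)=\mu(E)/c$ and $\mu(z_i>1)=1$. For a pair $e=\{i,j\}$,

$$
\Pr(Z_i\le 1/a,\ Z_j\le 1/b)=\exp\{-a-b+R_e(a,b)\},\qquad R_e(a,b)=\mu(z_i>1/a,\ z_j>1/b).
$$

We write $\chi_s(h)=\mu(z_{s,0}>1,z_{s,h}>1)$, so that $2-\chi_s(h)$ is the extremal coefficient of station $s$ at lag $h$.

### 2.2 The random set model

In the model of Schlather (2002), used by Davison and Gholamrezaee (2012) and Huser and Davison (2012), a storm has the form

$$
z_i=\xi\,\omega_i\,1\{i\in B\},\qquad \omega_i=\sqrt{2\pi}\max(\varepsilon_i,0),
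$$

with intensity $\xi^{-2}d\xi\,\Pr(d\varepsilon)\,\nu(dB)$. Here $\varepsilon$ is a time-stationary standard Gaussian process with correlations $\rho_e$, and $\nu$ is a shift-invariant measure on nonempty subsets of $I$ with $\nu(i\in B)=1$. Typically $B$ is the set of observation points covered by a uniformly translated compact random set $\mathcal B$. With the overlap coefficient $\alpha_e=\nu(e\subset B)$, we have $R_e=\alpha_e\,r(\cdot,\cdot\,;\rho_e)$, where

$$
r(a,b;\rho)=\tfrac12(a+b-Q),\qquad Q=(a^2+b^2-2\rho ab)^{1/2}. \tag{1}
$$

Let $\nu^*$ be the restriction of $\nu$ to sets whose earliest time is $0$. It has mass at most $S$, and describes a typical storm.

### 2.3 Censored likelihood

At threshold $u$ we observe only $Z_i\vee u$. Put $a=1/(Z_i\vee u)$ and $b=1/(Z_j\vee u)$, and let subscripts $1,2$ denote derivatives in $a,b$. Up to a term not involving $R$, the log density of an absolutely continuous pair after censoring is

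$$
R+\begin{cases}
\log\{(1-R_1)(1-R_2)+R_{12}\}, & Z_i,Z_j>u,\\
\log(1-R_1), & Z_i>u\ge Z_j,\\
\log(1-R_2), & Z_j>u\ge Z_i,\\
0, & Z_i,Z_j\le u.
\end{cases} \tag{2}
$$

## 3 Inference

### 3.1 Pairwise likelihood with varying lags

A *type* is a triple $d=(s,s',h)$ with lag $h=h_d\ge0$, where $s<s'$ if $h=0$. The pair of type $d$ starting at time $t$ is $(d,t)=\{(s,t),(s',t+h)\}$. Quantities that depend only on the type are indexed by either the pair or the type.

A *design* is a set of types. A lag set $\mathcal K$ defines the design consisting of all types with lag in $\mathcal K$.

Fix a design $\mathcal D$, possibly infinite, a finite design $\mathcal D_0\subset\mathcal D$, and a set of thresholds $\mathcal U\subset[u_0,\infty)$ with $u_0>0$. A deterministic sequence $(\mathcal D_T,u_T)$ is *admissible* if

$$
\mathcal D_0\subset\mathcal D_T\subset\mathcal D,\qquad u=u_T\in\mathcal U,\qquad k=T/u\to\infty .
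$$

The last requirement cannot be dropped, since with probability at least $e^{-Sk}$ no exceedance is seen.

Let $p_{d,u}(\cdot\,;\theta)$ be the censored density of the bivariate max-stable law given by $R_d(\cdot\,;\theta)$, and let $\theta_0$ be the true parameter. The estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of

$$
l_T(\theta)=\sum_{d\in\mathcal D_T}\ \sum_{1\le t\le T-h_d}\log p_{d,u}(Z_{(d,t)}\vee u;\theta).
$$

Write $\psi_e$ for the score of the pair $e$ at $\theta_0$, and set

$$
U_T=\nabla l_T(\theta_0),\qquad J_T=k^{-1}\mathrm E\{-\nabla^2l_T(\theta_0)\},\qquad K_T=k^{-1}\mathrm{var}(U_T).
$$

### 3.2 Asymptotics

We use the following conditions.

**(C1)** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. Each $p_{d,u}$ has support free of $\theta$ and is three times continuously differentiable in $\theta$. Its integral over any measurable set may be differentiated twice under the integral sign.

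**(C2)** The envelopes $N_{d,u}=\sup_\theta\max_{1\le n\le3}|\nabla^n\log p_{d,u}(Z_{(d,0)}\vee u;\theta)|$ satisfy

$$
\sum_{d\in\mathcal D}\sup_{u\in\mathcal U}u\,\mathrm EN_{d,u}<\infty,\qquad
\lim_{x\to\infty}\sup_{u\in\mathcal U}u\,\mathrm E[N_{d,u}1\{N_{d,u}>x\}]=0\quad(d\in\mathcal D).
$$

**(C3)** If $R_d(\cdot\,;\theta)=R_d(\cdot\,;\theta_0)$ for all $d\in\mathcal D_0$, then $\theta=\theta_0$. If $v^{\mathrm T}\nabla R_d(\cdot\,;\theta_0)=0$ for all $d\in\mathcal D_0$, then $v=0$.

The factor $u$ in (C2) compensates for the exceedance probability, which is of order $1/u$.

We call $(\mathcal D,\mathcal U)$ *regular* if, along every admissible sequence, the matrices $J_T$, $J_T^{-1}$ and $K_T$ are bounded for large $T$, and

$$
d_{\rm BL}\Big[\text{law of }k^{1/2}(\hat\theta-\theta_0),\ \mathcal N(0,J_T^{-1}K_TJ_T^{-1})\Big]\to0, \tag{3}
$$

where $d_{\rm BL}$ is the bounded Lipschitz distance. If $K_T^{-1}$ is also bounded, (3) says that $k^{1/2}K_T^{-1/2}J_T(\hat\theta-\theta_0)$ converges in distribution to $\mathcal N(0,I_p)$.

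**Theorem 1.** *Assume (C1)–(C3), and suppose that for some $\delta>0$,*

$$
\sum_{d\in\mathcal D}\sup_{u\in\mathcal U}\big(u\,\mathrm E|\psi_d|^{2+\delta}\big)^{1/(2+\delta)}<\infty,\qquad
\sum_{s=1}^S\sum_{h\ge1}\chi_s(h)^{\delta/(2+\delta)}<\infty. \tag{4}
$$

*Then $(\mathcal D,\mathcal U)$ is regular.*

For a finite design and a single threshold this gives the theorem of Huser and Davison. Conditions (C1)–(C3) then reduce to classical likelihood regularity conditions, which, apart from identifiability, they leave implicit. Their mixing condition implies the second part of (4). Indeed, the indicators of $Z_{s,0}\le1$ and $Z_{s,h}\le1$ have covariance $e^{-2}(e^{\chi_s(h)}-1)$, so $\chi_s(h)$ is at most $e^2$ times the strong mixing coefficient at lag $h$. They place the moment condition on a sum of pair scores; that version is covered at the end of Appendix A.

Theorem 1 places no restriction on the growth of the largest lag. Section 4.2 shows that (4) can be sharp.

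## 4 Choice of pairs

### 4.1 An exact condition

For the random set model, put $\bar\alpha_d=\sup_\theta\alpha_d(\theta)$ and consider the following assumption.

**(R)** The set $\Theta$ is as in (C1), and $\sum_{j\in I}\alpha_{ij}(\theta_0)<\infty$ for each $i$. For $d\in\mathcal D$ and $\theta\in\Theta$, we have $\alpha_d>0$ and $|\rho_d|\le\bar\rho<1$. The derivatives of $\log\alpha_d$ and $\rho_d$ of orders one to three are continuous and bounded by constants $\bar w_d\ge1$, with

$$
\sum_{d\in\mathcal D}\bar w_d^{\,3}\,\bar\alpha_d\,(1-\log\bar\alpha_d)<\infty .
$$

Define the sensitivity of a type and the weighted pair count of a set by

$$
w_d=|\nabla\log\alpha_d(\theta_0)|+|\nabla\rho_d(\theta_0)|,\qquad \Gamma(B)=\sum_{e\subset B}w_e,
$$

where the sum is over pairs with type in $\mathcal D$.

**Theorem 2.** *In the random set model, assume (R) and (C3). Then $(\mathcal D,[u_0,\infty))$ is regular if and only if*

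$$
\int\Gamma(B)^2\,\nu^*(dB)<\infty. \tag{5}
$$

*If (5) fails, there is a fixed design between $\mathcal D_0$ and $\mathcal D$ for which $k^{1/2}(\hat\theta-\theta_0)$ fails to be tight along every threshold sequence with $u\to\infty$ and $u=o(T)$.*

### 4.2 Heavy-tailed storm durations

Take $S=1$ and $\mathcal B=[0,D]$, with

$$
\Pr(D>x)=(1+x/\theta)^{-\beta-1},\qquad\text{so that}\qquad \alpha_h=(1+h/\theta)^{-\beta}.
$$

The exponent $\beta>1$ is known, and so is the correlation $\rho_h$, which tends to zero as $h\to\infty$. The parameter set is a compact interval in $(0,\infty)$ with $\theta_0=1$ in its interior. We call this the Pareto model. Its extremal correlations are summable, so it has short memory in the sense used by Oesting and Rapp (2023).

For a lag set $\mathcal K$, let $n_{\mathcal K}(x)=|\mathcal K\cap[1,x]|$. Below, $Y_\gamma$ denotes a nondegenerate stable variable of index $\gamma\in(1,2)$, with mean zero and totally skewed to the right.

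**Theorem 3.** *In the Pareto model, a nonempty lag set $\mathcal K\subset\{1,2,\ldots\}$ is regular with $\mathcal U=[u_0,\infty)$ if and only if*

$$
\sum_{h\ge1}n_{\mathcal K}(h)^2h^{-\beta}<\infty. \tag{6}
$$

*If (6) fails, the failure of tightness in Theorem 2 occurs for $\mathcal K$ itself.*

*Suppose next that all pairs are used, that $1<\beta<3$, and that $u_0\le u=o(T)$. Put $u_*=T^{\beta/(2\beta+1)}$.*

*(a) Let $\beta>3/2$. If $u$ is bounded, then (3) holds. If $u\to\infty$ and $u=o(u_*)$, then for some $0<\sigma^2<\infty$,*

$$
(Tu^{-3/\beta})^{1/2}J_T(\hat\theta-\theta_0)\xrightarrow{D}\mathcal N(0,\sigma^2).
$$

*(b) If $\beta<3/2$ and $u=o(u_*)$, which includes fixed thresholds, then*

$$
u^{-1}T^{(2\beta-1)/(2\beta+1)}J_T(\hat\theta-\theta_0)\xrightarrow{D}Y_{\beta+1/2}.
$$

*(c) If $u/u_*\to\infty$, then*

$$
k^{(\beta-1)/(\beta+1)}J_T(\hat\theta-\theta_0)\xrightarrow{D}Y_{(\beta+1)/2}.
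$$

*In each case $J_T$ stays bounded away from zero and infinity.*

For geometric and Fibonacci lags, $n_{\mathcal K}(h)=O(\log h)$, so (6) holds for every $\beta>1$, even if the lags run to the end of the record. For all pairs, (6) requires $\beta>3$, and each of the three rates displayed in (a)–(c) is slower than $k^{1/2}$. In those regimes the full pairwise likelihood has asymptotic efficiency zero relative to geometric lags. Part (b) also shows that the theorem of Huser and Davison does not extend to all pairs in general, even at a fixed threshold.

If $n_{\mathcal K}(h)\asymp h^\gamma$ with $0<\gamma\le1$, then (6) reads $\beta>1+2\gamma$. Appendix B shows that the scores are bounded and that $u\,\mathrm E|\psi_h|=O(h^{-\beta})$. Thus (4) holds whenever $\gamma<\beta/(2+\delta)<(\beta-1)/2$, and Theorem 1 reaches the whole range $\beta>1+2\gamma$.

## 5 Application to the rainfall model

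Huser and Davison (2012, §6.2) take $\mathcal B$ to be a moving disc whose radius, duration and velocity are independent. The first two are gamma distributed and the third is bivariate normal. The correlation at distance $x$ and lag $h$ has the Gneiting form

$$
\rho=g^{-\gamma}\exp\{-(x/a_s)^{\beta_s}g^{-\beta_s\gamma/2}\},\qquad g=1+(h/a_t)^{\beta_t}.
$$

**Corollary 4.** *Consider this model at distinct stations, with exact overlap coefficients. Let $\Theta$ be compact and convex, with $\theta_0$ in its interior. Suppose that on $\Theta$ all scale and gamma shape parameters are positive, the velocity covariance is nonsingular, $\beta_s,\beta_t\in(0,2)$ and $\gamma\in(0,1)$. If (C3) holds, then the design of all types is regular with $\mathcal U=[u_0,\infty)$.*

For this model, therefore, every admissible choice of pairs and threshold gives the normal approximation (3).

## 6 Discussion

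The results support the use of geometrically spaced lags. With gamma durations, all admissible designs attain the rate $k^{1/2}$. In the Pareto model, geometric lags keep this rate, while the full pairwise likelihood can lose both the rate and the Gaussian limit.

As in the theorem of Huser and Davison, the margins are known, the number of stations is fixed, and the censored data follow the max-stable model exactly. We have not treated the bias that arises when the data are only in a domain of attraction. The limit laws in Theorem 3 do not cover $\beta=3$, thresholds of exact order $u_*$, or $\beta=3/2$ with $u=o(u_*)$.

# Appendix

Positive constants $c,C$ may change from line to line, and never depend on $T$ or $u$. For a function $F$ of $\Pi$, put

$$
\Delta_yF=F(\Pi+\delta_{uy})-F(\Pi).
$$

We use three known results.

- **Mecke equation** (Last and Penrose, 2017, Theorem 4.1). For $g\ge0$, $\ \mathrm E\sum_{z\in\Pi}g(z,\Pi)=\int\mathrm Eg(z,\Pi+\delta_z)\,\mu(dz)$.
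- **Poincaré inequality** (Last and Penrose, 2017, Theorem 18.7). For square-integrable $F$, $\ \mathrm{var}(F)\le\int\mathrm E\{F(\Pi+\delta_z)-F(\Pi)\}^2\mu(dz)$. By homogeneity, the right side equals $u^{-1}\int\mathrm E(\Delta_yF)^2\mu(dy)$.
- **Lyapunov's theorem for $m$-dependent arrays** (Janson, 2021, Theorem 4.1). Fix $m$, and let the rows of a centred $m$-dependent array $V_{Tt}$ have sums of variance $\sigma_T^2>0$. If $\sum_t\mathrm E|V_{Tt}|^{2+\delta}=o(\sigma_T^{2+\delta})$, the standardized sums converge to $\mathcal N(0,1)$.

## A Proof of Theorem 1

Assume throughout this appendix that each $\chi_s$ is summable. For a storm $y$, let $A=A(y)=\{i:y_i>1\}$, and let $M_s$ be the number of points of $A$ at station $s$. Minkowski's inequality gives, for $\kappa\ge1$,

$$
\int_{y_{s,0}>1}M_s^\kappa\,d\mu\le\Big\{\sum_{h\in\mathbb Z}\chi_s(h)^{1/\kappa}\Big\}^\kappa. \tag{7}
$$

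Taking $\kappa=1$ shows that $A$ is finite $\mu$-almost everywhere. Let $\mathrm{span}(y)$ be the difference between its last and first times.

We anchor storms at their first exceedance, a standard device for tail measures (see Planinić and Soulier, 2018). Let $\mu^*$ be the restriction of $\mu$ to storms for which the first time of $A$ is $0$. Then $\mathbb M=\mu^*\otimes\Pr$ is a measure on pairs $(y,\Pi)$, of mass at most $S$. Let $\vartheta^t$ shift both $y$ and $\Pi$ by $t$. Splitting according to the first time of $A$ gives

$$
\int\mathrm Eg(y,\Pi)\,\mu(dy)=\int\sum_{t\in\mathbb Z}g\circ\vartheta^t\,d\mathbb M \tag{8}
$$

for every $g\ge0$ that vanishes when $A$ is empty. In particular, the left side of (7) equals $\int M_s^{1+\kappa}d\mu^*$, and so $\int|A|^2d\mu^*<\infty$.

**Lemma 5.** *Let $f_{(d,t)}=f_d(Z_{(d,t)}\vee u)$ be square-integrable, and put $G_f=\sum_d\sum_{t\in\mathbb Z}|\Delta_yf_{(d,t)}|$. Let $F$ be the sum of $f_e$ over any set of pairs in the time window $[1,T]$. Let $\mathcal F_m$ be generated by the storms $uy\in\Pi$ with $A(y)\ne\emptyset$ and $\mathrm{span}(y)\le m$. Then*

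$$
\mathrm{var}(F)\le k\int G_f^2\,d\mathbb M,\qquad
\mathrm E\{F-\mathrm E(F\mid\mathcal F_m)\}^2\le k\int_{\mathrm{span}>m}G_f^2\,d\mathbb M. \tag{9}
$$

*For $q\ge1$, with $C$ depending only on $q$ and $u_0$,*

$$
\int\sum_t|\Delta_yf_{(d,t)}|^q\,d\mathbb M\le Cu\,\mathrm E|f_d|^q. \tag{10}
$$

*Proof.* With $G_t=\sum_d|\Delta_yf_{(d,t)}|$, we have $(\Delta_yF)^2\le G_f\sum_{t=1}^TG_t$. By (8), $\int\mathrm E(G_fG_t)\,d\mu=\int G_f^2\,d\mathbb M$. The Poincaré inequality gives the first bound in (9). Applied conditionally on $\mathcal F_m$ to the independent Poisson process of the remaining storms, it gives the second.

By (8), the left side of (10) is $\int\mathrm E|\Delta_yf_e|^q\,d\mu$ for one pair $e$ of type $d$. Now $\Delta_yf_e=0$ unless $uy_i>Z_i\vee u$ for some $i\in e$. Hence

$$
|\Delta_yf_e|^q\le2^{q-1}\sum_{i\in e}\big[|f_e(Z\vee uy)|^q1\{uy_i>Z_i\}+|f_e(Z)|^q1\{y_i>1\}\big].
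$$

At most one storm is strictly larger than all others at $i$. By the Mecke equation, the first term in brackets therefore has integral at most $u\,\mathrm E|f_e|^q$. The second has integral $\mathrm E|f_e|^q$, and $u\ge u_0$. ∎

**Proposition 6.** *Assume (C1)–(C3) and that each $\chi_s$ is summable.*

*(i) Along every admissible sequence, $\hat\theta$ is consistent, $J_T$ and $J_T^{-1}$ are bounded for large $T$, and with probability tending to one,*

$$
k\{J_T+o_p(1)\}(\hat\theta-\theta_0)=U_T. \tag{11}
$$

*(ii) Suppose also that $\sup_uu\,\mathrm E|\psi_d|^{2+\delta}<\infty$ for some $\delta>0$ and each $d$. If the family $\{G_\psi^2:u\in\mathcal U\}$, formed with all types in $\mathcal D$, is uniformly integrable under $\mathbb M$, then $(\mathcal D,\mathcal U)$ is regular.*

*Proof.* (i) We first show that, for $F$ as in Lemma 5,

$$
|f_d|\le CN_{d,u}\ \text{ for all }d\quad\Longrightarrow\quad k^{-1}\mathrm E|F-\mathrm EF|\to0. \tag{12}
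$$

By (C2), at an arbitrarily small cost in $L^1$, uniformly in $T$, we may retain finitely many types and replace $f_d$ by $f_d1\{N_{d,u}\le x\}$. A point belongs to at most two pairs of each type, so after this truncation $G_f\le C|A|$. Then (9) gives $\mathrm{var}(F/k)=O(1/k)$, which proves (12).

Next we obtain lower bounds that are uniform in $u$. For a pair $\{i,j\}$ of type $d$ and $a,b\in(0,1]$, the event $\{Z_i>u/a,\ Z_j>u/b\}$ is determined by the censored data. Its probability is

$$
\pi(\theta)=1-e^{-a/u}-e^{-b/u}+\exp[-\{a+b-R_d(a,b;\theta)\}/u]\le1/u .
$$

The Kullback–Leibler divergence $\mathrm{KL}_{d,u}(\theta)$ from the true law dominates the squared Hellinger distance. Therefore

$$
u\,\mathrm{KL}_{d,u}(\theta)\ge u\{\pi(\theta)^{1/2}-\pi(\theta_0)^{1/2}\}^2\ge\tfrac14e^{-4/u_0}\{R_d(a,b;\theta)-R_d(a,b;\theta_0)\}^2. \tag{13}
$$

The Cauchy–Schwarz inequality gives $(v^{\mathrm T}\nabla\pi)^2\le\pi\,\mathrm E(v^{\mathrm T}\psi_d)^2$ at $\theta_0$, whence

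$$
u\,\mathrm E(v^{\mathrm T}\psi_d)^2\ge e^{-4/u_0}\{v^{\mathrm T}\nabla R_d(a,b;\theta_0)\}^2. \tag{14}
$$

By (C1), $J_T=\sum_{d\in\mathcal D_T}(1-h_d/T)_+\,u\,\mathrm E(\psi_d\psi_d^{\mathrm T})$. It is bounded by (C2). By (C3) and the homogeneity of $R_d$, finitely many of the gradients in (14), with $d\in\mathcal D_0$, span $\mathbb R^p$. Thus $J_T^{-1}$ is bounded for large $T$.

Let $\Lambda_T(\theta)=k^{-1}\{l_T(\theta)-l_T(\theta_0)\}$. By (12), $\Lambda_T-\mathrm E\Lambda_T\to0$ in probability at each $\theta$. The convergence is uniform, because the Lipschitz constant of $\Lambda_T$ has bounded mean. Every type contributes a nonnegative term to $-\mathrm E\Lambda_T$, so (13) gives, for large $T$,

$$
-\mathrm E\Lambda_T(\theta)\ge c\sum_{d\in\mathcal D_0}\int_{(0,1]^2}\{R_d(a,b;\theta)-R_d(a,b;\theta_0)\}^2\,da\,db .
$$

The right side is continuous in $\theta$, and vanishes only at $\theta_0$ by (C3). Hence $\hat\theta$ is consistent.

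Finally, (12) gives $-k^{-1}\nabla^2l_T(\theta_0)=J_T+o_p(1)$, and (C2) gives $k^{-1}\sup_\theta|\nabla^3l_T|=O_p(1)$. Taylor expansion of $\nabla l_T(\hat\theta)=0$ yields (11).

(ii) Fix a vector $v$ and let $F=v^{\mathrm T}U_T$, which has mean zero. By (9), $K_T$ is bounded. Let $F_m$ be the part of $F$ coming from lags at most $m$, and put $\tilde F_m=\mathrm E(F_m\mid\mathcal F_m)$.

By (C2) and (10) with $q=1$, the part of $G_\psi$ coming from lags above $m$ tends to zero in $L^1(\mathbb M)$ as $m\to\infty$, uniformly in $u$. Uniform integrability upgrades this to $L^2(\mathbb M)$. Also $\mu^*(\mathrm{span}>m)\to0$. The two bounds in (9) therefore give

$$
\lim_{m\to\infty}\sup_Tk^{-1}\mathrm E(F-\tilde F_m)^2=0. \tag{15}
$$

Write $\tilde F_m=\sum_{t=1}^TV_t$, where $V_t$ collects the pairs starting at $t$. Then $V_t$ depends only on storms of span at most $m$ that exceed $u$ during $[t,t+m]$. So the $V_t$ are centred and $2m$-dependent. Jensen's inequality gives $\sum_t\mathrm E|V_t|^{2+\delta}=O(k)$ for fixed $m$.

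Consequently $k^{-1/2}\tilde F_m$ has a normal limit along any subsequence on which its variance converges; this is trivial if the limiting variance is zero. With (15), we obtain

$$
\mathrm E\exp(\mathrm i\,k^{-1/2}v^{\mathrm T}U_T)-\exp(-v^{\mathrm T}K_Tv/2)\to0 .
$$

Passing to subsequences on which $J_T$ and $K_T$ converge, and using (11), proves (3). ∎

*Proof of Theorem 1.* Put $q=2+\delta$ and $\kappa=q/(q-2)$. For each type, at most $2|A|$ of the differences $\Delta_y\psi_{(d,t)}$ are nonzero. Hölder's inequality gives

$$
G_\psi\le(2|A|)^{1-1/q}X,\qquad X=\sum_{d\in\mathcal D}\Big(\sum_t|\Delta_y\psi_{(d,t)}|^q\Big)^{1/q}.
$$

By (10) and the first part of (4), $X$ is bounded in $L^q(\mathbb M)$, uniformly in $u$. Hence, for every measurable set $E$,

$$
\int_EG_\psi^2\,d\mathbb M\le C\Big(\int_E|A|^{1+\kappa}\,d\mathbb M\Big)^{1/\kappa}.
$$

The function $|A|^{1+\kappa}$ does not depend on $u$, and is integrable by (7) and the second part of (4). Thus $G_\psi^2$ is uniformly integrable, and Proposition 6 applies. ∎

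For a fixed finite design and threshold, it suffices that $\sum_d\psi_{(d,t)}$ has a moment of order $2+\delta$. Treat this sum as a single term depending on a finite set of observations. Lemma 5 and the arguments above are unchanged, except that constants depend on the size of that set. The finitely many scores at the end of the record are square-integrable by (C1)–(C2), and so are negligible.

## B Proof of Theorem 2

### B.1 Bounds on the scores

Constants in this subsection do not depend on the type. For $|\rho|\le\bar\rho$ we have $Q\asymp a+b$, and (1) gives

$$
r_1=\tfrac12\Big(1-\frac{a-\rho b}{Q}\Big)\in\Big[0,\frac{1+\rho}2\Big],\qquad
r_{12}=\frac{(1-\rho^2)ab}{2Q^3}\le\frac C{a\vee b}.
$$

The functions $r/(a+b)$, $r_1$, $r_2$ and their first three $\rho$-derivatives are bounded, and $|\partial_\rho^nr_{12}|\le Cr_{12}$ for $n\le3$. Moreover $1-R_1$ and $1-R_2$ are at least $(1-\bar\rho)/2$, so the expression in braces in (2) is at least $c(1+R_{12})$. Differentiating (2), and writing $Y=Z_i\wedge Z_j$, we find

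$$
N_{d,u}\le C\bar w_d^{\,3}\big[\bar\alpha_d/u+\bar\alpha_d1\{Z_i\vee Z_j>u\}+\min(1,\bar\alpha_dY)1\{Y>u\}\big].
$$

The bivariate distribution function gives $\Pr(Y>x)\le x^{-2}+\bar\alpha_d/x$, which is at most $2x^{-2}$ for $x\le1/\bar\alpha_d$. Integrating by parts, the last term in brackets has mean at most

$$
\min(1,\bar\alpha_du)(u^{-2}+\bar\alpha_d/u)+2\bar\alpha_d\int_u^\infty x^{-2}dx\le4\bar\alpha_d/u .
$$

Thus $N_{d,u}\le C\bar w_d^{\,3}$ and $u\,\mathrm EN_{d,u}\le C\bar w_d^{\,3}\bar\alpha_d$. These bounds give (C1), (C2) and the moment condition of Proposition 6(ii). Since $R_e(1,1)\le\alpha_e$, each $\chi_s$ is summable. So Proposition 6(i) applies whether or not (5) holds.

From now on $\theta=\theta_0$. For $e=\{i,j\}$ define

$$
\phi_e(z)=\frac{\nabla R_{12}}{1+R_{12}}(1/z_i,1/z_j)\ 1\{z_i\wedge z_j>u\}.
$$

The same estimates give

$$
|\psi_e-\phi_e|\le Cw_e\alpha_e,\qquad
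|\phi_e(z)|\le Cw_e\min\{1,\alpha_e(z_i\wedge z_j)\}\,1\{z_i\wedge z_j>u\}. \tag{16}
$$

### B.2 Reduction to a sum over storms

Let $\Psi_T(z)$ be the sum of $\phi_e(z)$ over the pairs used in $l_T$.

**Lemma 7.** *Under (R), there is $H\in L^2(\mathbb M)$, not depending on $u$, such that*

$$
G_\psi\le\sum_e|\phi_e(uy)|+H. \tag{17}
$$

*Moreover,*

$$
\mathrm E\Big|U_T-\int\Psi_T\,d(\Pi-\mu)\Big|^2\le Ck. \tag{18}
$$

*Proof.* Put $H_{ij}=w_{ij}\{\alpha_{ij}+\min(1,\alpha_{ij}Z_j)\}$ if $\{i,j\}$ has type in $\mathcal D$, and $H_{ij}=0$ otherwise. We claim that

$$
|\Delta_y\psi_e-\phi_e(uy)|\le C\big[1\{y_i>1\}H_{ij}+1\{y_j>1\}H_{ji}\big]. \tag{19}
$$

The left side vanishes if $y_i,y_j\le1$. Otherwise, by the first part of (16), it suffices to bound $\phi_e(Z\vee uy)-\phi_e(Z)-\phi_e(uy)$. Up to symmetry there are three cases.

- If $y_i>1\ge y_j$, the last term is zero, and the other two vanish unless $Z_j>u\ge uy_j$.
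- If $y_i,y_j>1$ and $uy\ge Z$ on $e$, the expression equals $-\phi_e(Z)$.
- If $y_i,y_j>1$ and $uy_j<Z_j$, all three arguments have $j$th coordinate at most $Z_j$.

In each case (16) gives the bound $Cw_e\min(1,\alpha_eZ_j)$. This proves (19).

We next show that $H_i=\sum_jH_{ij}$ is square-integrable. Since $\mathrm E\min(1,\alpha Z_j)\le\alpha(1-\log\alpha)$, its mean is finite by (R). The identity $\int_0^\infty\min(1,x\xi)^2\xi^{-2}d\xi=2x$ and the Cauchy–Schwarz inequality give

$$
\int\min(1,\alpha_{ij}z_j)\min(1,\alpha_{ij'}z_{j'})\,\mu(dz)\le2\alpha_{jj'}(\alpha_{ij}\alpha_{ij'})^{1/2},
$$

where $\alpha_{jj}=1$. By the Poincaré inequality, every finite partial sum of $H_i$ has variance at most

$$
2\sum_{j,j'}\alpha_{jj'}w_{ij}w_{ij'}(\alpha_{ij}\alpha_{ij'})^{1/2}\le2\Big(\sup_j\sum_{j'}\alpha_{jj'}\Big)\sum_jw_{ij}^2\alpha_{ij}<\infty .
$$

Monotone convergence and stationarity give $\sup_i\mathrm EH_i^2<\infty$.

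Summing (19) proves (17) with $H=C\sum_{i\in A}H_i$, since $\mathrm EH^2\le C|A|^2$.

For (18), let $F=U_T-\int\Psi_T\,d(\Pi-\mu)$, which is centred, and let $A_T$ be the part of $A$ in the window $[1,T]$. By (19), $\mathrm E|\Delta_yF|^2\le C|A_T|^2\le C|A_T||A|$. The Poincaré inequality and (8) give $\mathrm E|F|^2\le Ck\int|A|^2d\mu^*$. ∎

### B.3 Sufficiency

By (16) and (17), $G_\psi\le C\Gamma(A)+H$. By (8),

$$
\int\Gamma(A)^2d\mu^*=\sum_{d\in\mathcal D}\sum_{e'}w_dw_{e'}\,\mu\{(d,0)\cup e'\subset A\}.
$$

The same identity holds with $(A,\mu,\mu^*)$ replaced by $(B,\nu,\nu^*)$. For a nonempty finite set $E$,

$$
\mu(E\subset A)=\nu(E\subset B)\,\mathrm E\min_{i\in E}\omega_i\le\nu(E\subset B).
$$

Under (5), therefore, $G_\psi^2$ has an integrable bound free of $u$. Proposition 6(ii) gives regularity.

### B.4 Necessity

Suppose that (5) fails. For $\omega,\omega'$ arising from Gaussian variables with correlation $\rho$, put

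$$
g_0(\rho,\xi)=\Pr\{\xi(\omega\wedge\omega')>1\},\qquad
g_1(\rho,\xi)=\mathrm E\big[\partial_\rho\log r_{12}(1/\omega,1/\omega';\rho)\,1\{\xi(\omega\wedge\omega')>1\}\big].
$$

Both functions are continuous. Here

$$
\partial_\rho\log r_{12}(a,b;\rho)=-\frac{2\rho}{1-\rho^2}+\frac3{a/b+b/a-2\rho}
$$

is bounded, and attains its maximum only at $a=b$. So $g_1/g_0$ is strictly below this maximum for every $\xi$.

On the other hand, $g_1/g_0$ tends to the maximum as $\xi\to0$. Indeed, $x^2+x'^2-2\rho xx'$ has its unique minimum over $[1,\infty)^2$ at $(1,1)$, so by Laplace's method $\omega/\omega'\to1$ in conditional probability. It follows that $g_0(\rho,\cdot)$ and $g_1(\rho,\cdot)$ are linearly independent.

The compact set $\{(\rho,c_0,c_1):|\rho|\le\bar\rho,\ |c_0|+|c_1|=1\}$ can therefore be covered by finitely many sets with the following property. For each, there is an interval of values of $\xi$ on which $c_0g_0+c_1g_1$ has constant sign and is bounded away from zero, uniformly over that set.

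For each type there is a coordinate $l$ with $|\partial_l\log\alpha_d|+|\partial_l\rho_d|\ge w_d/p$. We can thus partition the types with $w_d>0$ into finitely many classes, each having a coordinate $l$, an interval $\Xi$ and a fixed sign such that

$$
\pm\{g_0(\rho_d,\xi)\,\partial_l\log\alpha_d+g_1(\rho_d,\xi)\,\partial_l\rho_d\}\ge cw_d,\qquad\xi\in\Xi. \tag{20}
$$

Condition (5) must fail for at least one class $\mathcal C$. Use the design $\mathcal C\cup\mathcal D_0$, and with the coordinate $l$ of $\mathcal C$ define

$$
\Psi_\infty(y)=\sum_{e=\{i,j\}\subset A(y)}\partial_l\log R_{e,12}(1/y_i,1/y_j),
$$

the sum being over pairs of this design. Since $R_{12}$ is homogeneous of order $-1$, $\Psi_\infty(y)$ is the limit of the $l$th coordinate of $\sum_e\phi_e(uy)$ as $u\to\infty$.

If $g\ge0$ is shift-invariant and vanishes when $A$ is empty, then

$$
\int g\,d\mu^*=\iint\mathrm Eg(\xi\omega1_B)\,\xi^{-2}d\xi\,\nu^*(dB). \tag{21}
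$$

To see this, split according to the delay between the first times of $B$ and $A$, and shift each part.

Given $(\xi,B)$ with $\xi\in\Xi$, (20) shows that the mean contribution of $\mathcal C$ to $\Psi_\infty$ has modulus at least $c\sum w_e$, summed over pairs $e\subset B$ with type in $\mathcal C$. By Jensen's inequality and (21), this contribution is not in $L^2(\mu^*)$. The finitely many other types contribute $O(|A|)$, which is in $L^2(\mu^*)$. Hence $\int\Psi_\infty^2\,d\mu^*=\infty$.

Now let $u\to\infty$ with $k\to\infty$, and let $X_T$ be the $l$th coordinate of $k^{-1/2}\int\Psi_T\,d(\Pi-\mu)$. In its characteristic function, retain only storms whose exceedances all lie in the window. This gives

$$
-\log|\mathrm Ee^{\mathrm itX_T}|\ge\int\Big(1-\frac{\mathrm{span}(y)}T\Big)_+k\Big[1-\cos\Big\{tk^{-1/2}\sum_e\phi_{e,l}(uy)\Big\}\Big]\mu^*(dy).
$$

The integrand tends to $t^2\Psi_\infty^2/2$. By Fatou's lemma, $\mathrm Ee^{\mathrm itX_T}\to0$ for every $t\ne0$, so $X_T$ is not tight. By (18) and (11), neither is $k^{1/2}(\hat\theta-\theta_0)$. ∎

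## C Proof of Theorem 3

### C.1 The condition on the lags

Since $\rho_h\to0$, no $|\rho_h|$ with $h\ge1$ can equal one, and so $\sup_{h\ge1}|\rho_h|<1$. The derivatives of $\log\alpha_h$ are bounded uniformly in $h$, and $\partial_\theta\log\alpha_h=\beta h/(1+h)$ at $\theta_0$. Thus (R) holds, $w_h\asymp1$, and any single lag satisfies (C3).

The set $B$ is an interval of integers, and

$$
\nu^*(|B|=n)=\alpha_{n-1}-2\alpha_n+\alpha_{n+1}\asymp n^{-\beta-2}.
$$

When $|B|=n$, we have $\Gamma(B)\asymp\sum_{h\in\mathcal K}(n-h)_+$, which lies between $(n/2)\,n_{\mathcal K}(n/2)$ and $n\,n_{\mathcal K}(n)$. Hence (5) and (6) are equivalent. All lags satisfy (20) with the positive sign and $\Xi=[1,2]$, so we may take $\mathcal C=\mathcal K$ in Section B.4.

### C.2 Scaling of storms

Now use all pairs, with $1<\beta<3$. A storm has $B=[\tau,\tau+D]\cap\mathbb Z$, and $(\tau,D,\xi)$ has intensity

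$$
\beta(\beta+1)(1+D)^{-\beta-2}\xi^{-2}\,d\tau\,dD\,d\xi .
$$

By (16), $0\le\Psi_T\le C\bar\Psi_u$, where

$$
\bar\Psi_u(z)=\sum_{i<j}\min\{1,(j-i)^{-\beta}z_i\}1\{z_i\wedge z_j>u\}\le C\sum_{i\in B}\min(D,z_i^{1/\beta})1\{z_i>u\}.
$$

The function $\bar\Psi_u$ vanishes if $D<1$, and otherwise $|B|\le2D$. Also $1\{\xi\omega>u\}\le\min(1,\xi\omega/u)^2$, and $\omega$ has all moments. Minkowski's inequality therefore gives, for the expectation over $\varepsilon$,

$$
(\mathrm E\bar\Psi_u^2)^{1/2}\le CD\min(D,\xi^{1/\beta})\min(1,\xi/u)^2. \tag{22}
$$

Storms with $\tau<0$ matter only if $\tau>-D$. By (22), their contribution to $\int\Psi_T\,d\mu$ is at most

$$
C\int_1^\infty D^{-\beta}dD\int_0^\infty\xi^{1/\beta-2}\min(1,\xi/u)^2d\xi=O(1).
$$

By (18), it follows that $U_T=P_T+O_p(k^{1/2})$, where $P_T$ is the compensated Poisson integral of $\Psi_T$ over storms with $0\le\tau\le T$.

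Leave aside bounded thresholds in case (a) for the moment. Substitute $\tau=Tv$, $D=L\ell$ and $\xi=\zeta x$, with the scales below, and put $n=T/(\zeta L^{\beta+1})$.

| Case | $L$ | $\zeta$ | $n$ | $\lambda_1=\lim L^\beta/\zeta$ | $\lambda_2=\lim u/\zeta$ | $b(x,\ell)$ |
|---|---|---|---|---|---|---|
| (a) | $u^{1/\beta}$ | $u$ | $\to\infty$ | $1$ | $1$ | $\ell\min(\ell,x^{1/\beta})\min(1,x)^2$ |
| (b) | $T^{1/(2\beta+1)}$ | $u_*$ | $1$ | $1$ | $0$ | $\ell\min(\ell,x^{1/\beta})$ |
| (c) | $k^{1/(\beta+1)}$ | $u$ | $1$ | $0$ | $1$ | $\ell^2\min(1,x)^2$ |

In each case $L\to\infty$ and $L=o(T)$. By (22), $W_T=L^{-2}\Psi_T$ satisfies $(\mathrm EW_T^2)^{1/2}\le Cb(x,\ell)$. Moreover,

$$
k/(nL^4)=(\zeta/u)L^{\beta-3}\to0,
$$

where case (b) uses $\beta<3/2$. So $U_T$ and $P_T$ have the same limit after division by $n^{1/2}L^2$. The normalizing factors in the theorem are precisely $k/(n^{1/2}L^2)$. By (11), it remains to find the limit of $P_T/(n^{1/2}L^2)$.

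Fix $v\in(0,1)$ and $x,\ell>0$. We claim that $W_T$ converges in mean square to

$$
f(x,\ell)=\beta\int_0^\ell(\ell-s)\,\mathrm E\Big[\frac{x\eta}{\lambda_1s^\beta+x\eta}\,1\{x(\omega\wedge\omega')>\lambda_2\}\Big]ds,
$$

where $\omega,\omega'$ are independent and $\eta=r_{12}(1/\omega,1/\omega';0)$.

The storm eventually lies inside the window. Its pair $\{i,j\}$ at lag $h$ contributes the bounded term

$$
\frac{\beta h}{1+h}\cdot\frac{\alpha_h\xi\eta_{ij}}{1+\alpha_h\xi\eta_{ij}}\,1\{\xi(\omega_i\wedge\omega_j)>u\},\qquad\eta_{ij}=r_{12}(1/\omega_i,1/\omega_j;\rho_h).
$$

Since $\rho_h\to0$, the mean of this term converges, as $h/L\to s>0$, to $\beta$ times the expectation in the definition of $f$. Bounded convergence gives $\mathrm EW_T\to f$.

When four time points are mutually more than $m$ apart, their Gaussian law approaches the standard one in total variation, uniformly, as $m\to\infty$. The covariance of the two corresponding terms is then uniformly small. There are only $O(mL^3)$ other quadruples. Hence $\mathrm{var}(W_T)\to0$, which proves the claim. Note that $0<f\le Cb$.

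### C.3 The limits

With $\mathfrak e(s)=e^{\mathrm is}-1-\mathrm is$, the log characteristic function of $P_T/(n^{1/2}L^2)$ at $t$ is

$$
\beta(\beta+1)\int_0^1\!\!\int_0^\infty\!\!\int_0^\infty n\,\mathrm E\,\mathfrak e(tW_T/n^{1/2})\,x^{-2}(\ell+1/L)^{-\beta-2}\,dx\,d\ell\,dv. \tag{23}
$$

Let $\mathfrak m(dx,d\ell)=\beta(\beta+1)x^{-2}\ell^{-\beta-2}dx\,d\ell$.

*Case (a).* Integrating first in $\ell$,

$$
\int b^2d\mathfrak m=C\int_0^\infty x^{3/\beta-3}\min(1,x)^4dx<\infty, \tag{24}
$$

because $3/2<\beta<3$. Since $|\mathfrak e(s)|\le s^2/2$ and $n\to\infty$, dominated convergence shows that (23) tends to $-\sigma^2t^2/2$, with $\sigma^2=\int f^2d\mathfrak m\in(0,\infty)$.

If instead $u$ is bounded, (16) gives $\sum_e|\phi_e(uy)|\le C\bar\Psi_1(y)$. This bound is in $L^2(\mu^*)$ by (21), (22) and (24). Then (17) and Proposition 6(ii) give (3).

*Case (b).* The map $(x,\ell)\mapsto(s^\beta x,s\ell)$ multiplies $f$ and $b$ by $s^2$, and the $\mathfrak m$-measure of sets by $s^{-2\beta-1}$. Also $\mathfrak m(b>1)=C\int_1^\infty\ell^{-2}d\ell<\infty$. Put $\gamma=\beta+1/2$.

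*Case (c).* The map $(x,\ell)\mapsto(x,s\ell)$ multiplies $f$ and $b$ by $s^2$, and the $\mathfrak m$-measure of sets by $s^{-\beta-1}$. Also $\mathfrak m(b>1)=C\int_0^\infty x^{-2}\min(1,x)^{\beta+1}dx<\infty$. Put $\gamma=(\beta+1)/2$.

In both (b) and (c) we have $1<\gamma<2$, and $\mathfrak m(b>s)$ and $\mathfrak m(f>s)$ are finite positive multiples of $s^{-\gamma}$. In particular $\min(b,b^2)$ is $\mathfrak m$-integrable. Since $n=1$ and $|\mathrm E\,\mathfrak e(tW_T)|\le C\min(b,b^2)$ for fixed $t$, dominated convergence shows that (23) tends to

$$
\int\mathfrak e(tf)\,d\mathfrak m=C\int_0^\infty(e^{\mathrm its}-1-\mathrm its)\,s^{-\gamma-1}ds .
$$

This is the log characteristic function of $Y_\gamma$. ∎

## D Proof of Corollary 4

Let $\tilde f_\theta$ be the volume-biased density of the radius, duration and velocity, and let $\tilde{\mathrm E}$ denote expectation under it. This density is again a product of two gamma densities and a normal density. We have $\alpha_d=\tilde{\mathrm E}\,o_d$, where $o_d\in[0,1]$ is the fraction of the cylinder that overlaps its translate. This fraction does not depend on $\theta$.

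Write $h=h_d$. Then $o_d=0$ unless $D>h$. Conversely, $o_d\ge1/4$ if $D\ge2h$, the speed is at most $1/(1+h)$, and the radius exceeds a constant depending on the stations. Hence

$$
ce^{-Ch}\le\alpha_d(\theta)\le Ce^{-ch},\qquad\theta\in\Theta .
$$

For $n\le3$, the ratio $\nabla^n\tilde f_\theta/\tilde f_\theta$ has moments of all orders, uniformly on $\Theta$. Hölder's inequality gives $|\nabla^n\alpha_d|\le C_\epsilon\alpha_d^{1-\epsilon}$ for every $\epsilon\in(0,1)$.

The correlations of distinct points are positive and bounded away from one, and their derivatives grow at most polynomially in $h$. We may therefore take $\bar w_d\le C_\epsilon e^{\epsilon h}$ for every $\epsilon>0$, and (R) follows.

Finally, $\Gamma(B)\le C_\epsilon|B|e^{\epsilon D}$ and $|B|\le S(D+1)$. Shift invariance gives $\int|B|g(D)\,d\nu^*=S\,\tilde{\mathrm E}g(D)$ for $g\ge0$. Hence

$$
\int\Gamma^2d\nu^*\le C_\epsilon\,\tilde{\mathrm E}\{(D+1)e^{2\epsilon D}\}<\infty
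$$

for small $\epsilon$, and Theorem 2 applies. ∎
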